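# Imprecise Markov Chains as Time Changes of One Homogeneous Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

For hitting times and hitting probabilities, it does not matter whether an imprecise Markov chain is read as a set of homogeneous chains or as a set of history-dependent processes. We compare these two readings at the level of entire paths. The comparison is governed by the *rank* $r$ of the imprecision, which is the dimension of the space spanned by all differences between two admissible rows at a common state.

Our first result is that, if some admissible matrix is irreducible, then every compatible process is a time change of one and the same admissible homogeneous chain. The expected slowdown over any round trip is at most $1+10r^{3/2}$, whatever the number of states. Lower expected commute times, cover-and-return times and many other inferences therefore differ between the types of imprecise Markov chain by at most this factor. No bound below $1+r$ is possible.

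Our second result is that a relative error $\varepsilon$ in the transition probabilities changes hitting times and probabilities by a factor of at most $(1-\varepsilon)^{-2r}$. This exponent is optimal.

## 1. Introduction

An imprecise Markov chain describes a finite-state system by a set $\mathcal T$ of transition matrices. Such a set can be read in several ways. One may assume that a single unknown matrix in $\mathcal T$ is used at all times. One may allow a new matrix to be selected at each step, depending on the whole past. Or one may use $\mathcal T$ to specify the available bets in a game-theoretic model. A basic question is how much one's conclusions depend on this choice.

Krak, T'Joens and De Bock [1] proved that lower and upper expected hitting times and hitting probabilities do not depend on it at all. Algorithms [2, 3], a continuous-time version [4], and similar statements for return times and long-run averages [5, 6] have since been found.

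In each of these results, the extremal homogeneous chain is tailored to one target, and the agreement already fails for two targets. On a path with $n$ edges where either neighbour may be chosen, a history-dependent process walks to the far end and back in $2n$ steps. Every homogeneous chain needs at least $2n^2$ steps on average. This suggests that homogeneity becomes an ever stronger assumption as the state space grows.

We show that the relevant quantity is instead the number $r$ of independent directions in which the rows are uncertain. This *rank* can be small even if every row is imprecise.

Our first main result provides a single homogeneous chain that contains every compatible process as a subsequence. On average, it needs at most $1+10r^{3/2}$ steps for each step of the process that it reproduces. The bound does not involve the number of states, mixing times, or the smallest transition probability. Our second main result shows that the same rank controls the distance between the lower and upper quantities of [1]. Both follow from a new inequality for low-rank perturbations of a transition matrix.

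The first result resembles Monroe's theorem that every semimartingale is a time change of Brownian motion [7]. The closest quantitative work that we know is that of Coppersmith, Doyle, Raghavan and Snir [8]. For symmetric costs on $N$ points, they construct one random walk that follows every route at a cost at most $N-1$ times as large, up to an additive constant. Tetali [9] extended their approach to non-reversible chains. In these works every move is freely available and the factor grows with $N$.

The second result should be compared with the entrywise perturbation theory of O'Cinneide [10]; see also Hellman and Cover [11]. In bounds of that kind, the exponent counts states or perturbed rows. We are not aware of an earlier version in terms of rank.

The longer proofs are collected in two appendices.

## 2. Preliminaries

The state space $\mathcal X$ is finite and has $N$ elements. For $\nu,u\in\mathbb R^{\mathcal X}$ we write $\nu u:=\sum_y\nu(y)u(y)$ and $\|\nu\|:=\sum_y|\nu(y)|$. Absolute values, positive parts and inequalities of vectors and matrices are taken entrywise. The $x$-th row of a transition matrix $T$ is denoted by $T_x$.

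### 2.1. Imprecise Markov Chains

As in [1], the set $\mathcal T$ is non-empty, closed and convex, and has separately specified rows. It is thus a product of closed convex sets $\mathcal T_x$ of probability mass functions.

The set $\mathcal P^{\mathrm H}_{\mathcal T}$ consists of the homogeneous Markov chains with a transition matrix in $\mathcal T$. The larger set $\mathcal P^{\mathrm I}_{\mathcal T}$ consists of all processes $P$ such that, after every history,
$$P(X_{n+1}=\cdot\mid X_{0:n}=x_{0:n})\in\mathcal T_{x_n}.$$
Infima and suprema of expectations over these sets are denoted by $\underline{\mathbb E}^{\mathrm H}_{\mathcal T},\overline{\mathbb E}^{\mathrm H}_{\mathcal T}$ and $\underline{\mathbb E}^{\mathrm I}_{\mathcal T},\overline{\mathbb E}^{\mathrm I}_{\mathcal T}$.

The game-theoretic operators $\underline{\mathbb E}^{\mathrm V}_{\mathcal T},\overline{\mathbb E}^{\mathrm V}_{\mathcal T}$ are defined in [1]. They agree with $\underline{\mathbb E}^{\mathrm I}_{\mathcal T},\overline{\mathbb E}^{\mathrm I}_{\mathcal T}$ on all monotone pointwise limits of real functions of finitely many states [12].

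### 2.2. Hitting Times and Stopping Rules

For $A\subseteq\mathcal X$, let $h^T_A$ and $p^T_A$ be the vectors of expected hitting times and hitting probabilities of the homogeneous chain with matrix $T$. A visit at time zero counts as a hit, and we write $h_j^T$ for $h^T_{\{j\}}$.

**Theorem 1 ([1]).** *The lower and upper expected hitting times $\underline h_A,\overline h_A$ and hitting probabilities $\underline p_A,\overline p_A$ are the same for the types $\mathrm H$, $\mathrm I$ and $\mathrm V$. For each $A$, there is some $T\in\mathcal T$ with $h_A^T=\underline h_A$.*

If $T$ is irreducible with stationary distribution $\pi$, then the mean return time to $j$ is $1/\pi(j)$ [13]. Hence
$$h^T_j(x)-T_xh^T_j=1-\frac{\mathbb I_{\{j\}}(x)}{\pi(j)}.\tag{1}$$
For such $T$ and probability mass functions $q$ and $p$, the *access time* is
$$\operatorname{acc}_T(q,p):=\max_{j\in\mathcal X}\,(q-p)h_j^T .$$

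**Lemma 2 (Lovász and Winkler [14]).** *The chain with irreducible matrix $T$ and initial distribution $q$ has a randomised stopping time with mean $\operatorname{acc}_T(q,p)$ at which its state has distribution $p$. In particular, $\operatorname{acc}_T(q,p)\ge0$.*

### 2.3. The Rank of the Imprecision

Define
$$V:=\operatorname{span}\{p-q:\ x\in\mathcal X,\ p,q\in\mathcal T_x\}.$$
We call $r:=\dim V$ the *rank* of $\mathcal T$. We also use the number of free parameters $D:=\sum_x\dim\mathcal T_x$, where $\dim\mathcal T_x$ is the affine dimension. Clearly $r\le\min\{D,N-1\}$. We put
$$\kappa:=1+\min\{D,\ 10r^{3/2}\}.$$

For example, suppose that from each state the system restarts with a known probability, using an unknown state-dependent mixture of $m$ given distributions. Then $r\le m-1$, whereas $D$ can be as large as $N(m-1)$. Likewise, a Markov decision process whose transition kernel has rank $m$, as in [15], gives $r\le m-1$.

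Low rank is more general than mixing a few fixed distributions. Place the states $y$ at the vertices $e_y$ of a regular $N$-gon centred at the origin, and admit all mass functions of the form $y\mapsto(1+\langle\theta,e_y\rangle)/N$. Then $r=2$. However, these rows have at least $N$ different supports, so they cannot all be mixtures of fewer than $\log_2N$ distributions.

## 3. Embedding and Comparison

Section 3.1 contains the inequality on which everything rests. We use it to construct the time change in Section 3.2, and to compare lower with upper inferences in Section 3.3.

### 3.1. A Rank Inequality

Fix a transition matrix $T$ and weights $g:\mathcal X\to[0,\infty)$. For $u\in\mathbb R^{\mathcal X}$ and $a\in\mathbb R$, let
$$J_a(x):=\min\{T_x(u-a)^+,\ T_x(a-u)^+\},\qquad \Gamma_g(u):=\sup_{a\in\mathbb R}\sum_xg(x)J_a(x).$$
The number $J_a(x)$ measures how much one step from $x$ spreads the value of $u$ across the level $a$. The two terms in the minimum differ by $T_xu-a$, so
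$$J_a(x)=T_x(u-a)^+-(T_xu-a)^+=\min\{T_xu,a\}-T_x\min\{u,a\}.\tag{2}$$

The next result bounds the total effect of a rank-$r$ perturbation on $u$ by the spread across a single level.

**Proposition 3.** *Consider finitely many states $x_k$ and vectors $\nu_k\in V$ such that*
$$\sum_{k:\,x_k=x}|\nu_k|\le g(x)T_x\quad\text{for all }x\in\mathcal X.\tag{3}$$

1. *For all $u$, it holds that $\sum_k|\nu_ku|\le 2r\,\Gamma_g(u)$.*
2. *There are $w_k\ge0$ with $\sum_kw_k\le r$ such that $|\nu_ku|\le5\sqrt r\,w_k\,\Gamma_g(u)$ for all $k$ and all $u$.*

The proof is in Appendix A. The point of the second statement is that the $w_k$ do not depend on $u$, so a different function may be used for each $k$. We will apply it to hitting times.

**Lemma 4.** *If $T$ is irreducible with stationary distribution $\pi$, then $\Gamma_\pi(h_j^T)\le1$ for all $j$.*

**Proof.** Let $u=h_j^T$. By (2), stationarity and (1),
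$$\sum_x\pi(x)J_a(x)=\sum_x\pi(x)\big[(u(x)-a)^+-(T_xu-a)^+\big]\le\sum_x\pi(x)\,(u(x)-T_xu)^+\le1.\qquad\blacksquare$$

It follows that a chain can cheaply imitate any rows of which it is a mixture.

**Proposition 5.** *Let $T\in\mathcal T$ be irreducible with stationary distribution $\pi$. Consider finitely many states $x_k$, rows $p_k\in\mathcal T_{x_k}$ and weights $m_k>0$ such that $\sum_{k:\,x_k=x}m_kp_k=\pi(x)T_x$ for all $x$. Then*
$$\sum_km_k\operatorname{acc}_T(T_{x_k},p_k)\le\kappa-1.$$

**Proof.** Taking total masses gives $\sum_{k:\,x_k=x}m_k=\pi(x)$. The vectors $\nu_k:=\frac12m_k(T_{x_k}-p_k)$ lie in $V$. Since $|\nu_k|\le\frac12m_k(T_{x_k}+p_k)$, they satisfy (3) with $g=\pi$. By Proposition 3 and Lemma 4,
$$m_k\operatorname{acc}_T(T_{x_k},p_k)=2\max_j\nu_kh_j^T\le10\sqrt r\,w_k .$$
Summing over $k$ gives the bound $10r^{3/2}$. The bound $D$ is proved in Appendix A. $\blacksquare$

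### 3.2. One Homogeneous Chain for All Processes

We now look for a chain that cheaply imitates every compatible process. Processes will be summarised by their occupation measures, as is standard for Markov decision processes [16].

A *flow* is a family $\gamma=(\gamma_{x,j})_{x,j\in\mathcal X}$, where each $\gamma_{x,j}$ is a non-negative multiple of an element of $\mathcal T_x$, such that
$$\sum_{x,j}\|\gamma_{x,j}\|=1\qquad\text{and}\qquad\sum_{x,j}\gamma_{x,j}(y)=\sum_j\|\gamma_{y,j}\|\quad\text{for all }y.$$
The second condition says that inflow equals outflow at every state. The label $j$ records a target. The flows form a compact convex set $\mathcal G$. For irreducible $T$, define the linear functional
$$\Phi(T,\gamma):=\sum_{x,j}\big(\|\gamma_{x,j}\|T_x-\gamma_{x,j}\big)h_j^T .$$

Round trips give rise to flows. Start some $P\in\mathcal P^{\mathrm I}_{\mathcal T}$ in a state $o$, and let $\tau\geq1$ be a stopping time with finite mean and $X_\tau=o$. Let $p_n$ be the conditional distribution of $X_{n+1}$ given $X_{0:n}$, and let $j_n$ be any state determined by $X_{0:n}$. Then
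$$\gamma_{x,j}:=\frac1{\mathbb E[\tau]}\,\mathbb E\Big[\sum_{n<\tau}\mathbb I_{\{X_n=x,\ j_n=j\}}\,p_n\Big]\tag{4}$$
is a flow. Indeed, $\mathcal T_x$ is closed and convex, and every state occurs equally often in $X_{0:\tau-1}$ and in $X_{1:\tau}$. Moreover,
$$\mathbb E\Big[\sum_{n<\tau}(T_{X_n}-p_n)h^T_{j_n}\Big]=\mathbb E[\tau]\,\Phi(T,\gamma).\tag{5}$$

Proposition 5 bounds $\Phi(T,\gamma)$ when $T$ is obtained by averaging $\gamma$. A minimax argument, in the spirit of the Kiefer–Wolfowitz theorem on optimal designs [17], produces one matrix that serves all flows. The proof is in Appendix B.

**Proposition 6.** *If $\mathcal T$ contains an irreducible matrix, then there is an irreducible $T^*\in\mathcal T$ such that $\Phi(T^*,\gamma)\le\kappa-1$ for all $\gamma\in\mathcal G$.*

This leads to our first main result.

**Theorem 7.** *Suppose that $\mathcal T$ contains an irreducible matrix. Then there is a single $T^*\in\mathcal T$ with the following property.*

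*Let $o\in\mathcal X$ and $P\in\mathcal P^{\mathrm I}_{\mathcal T}$, and let $Y$ be the homogeneous chain with matrix $T^*$ started in $o$. There are randomised stopping times $0=\sigma_0<\sigma_1<\cdots$ of $Y$ such that the process $Z_n:=Y_{\sigma_n}$ has law $P(\cdot\mid X_0=o)$, and*
$$\mathbb E[\sigma_\tau]\le\kappa\,\mathbb E\big[\tau+\underline h_{\{o\}}(Z_\tau)\big]$$
*for every stopping time $\tau$ of $Z$ with finite mean.*

*In particular, $\mathbb E[\sigma_\tau]\le\kappa\,\mathbb E[\tau]$ whenever $Z_\tau=o$, and $\limsup_n\mathbb E[\sigma_n]/n\le\kappa$.*

**Proof.** Take $T^*$ from Proposition 6. For each $x$ and each $p\in\mathcal T_x$, fix a stopping rule from $T^*_x$ to $p$ as in Lemma 2.

Suppose that $\sigma_0,\dots,\sigma_n$ have been defined, and let $p_n\in\mathcal T_{Z_n}$ be the row that $P$ uses after the history $Z_{0:n}$. Given everything up to time $\sigma_n$, the process $(Y_{\sigma_n+1+t})_{t\ge0}$ is a chain with matrix $T^*$ and initial distribution $T^*_{Z_n}$. Apply to it the rule that leads to $p_n$, with fresh randomisation, and let $\sigma_{n+1}$ be the time of $Y$ at which this rule stops.

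Given the past, $Z_{n+1}$ then has distribution $p_n$, so $Z$ has the required law. The conditional mean of $\sigma_{n+1}-\sigma_n$ is $1+\operatorname{acc}_{T^*}(T^*_{Z_n},p_n)$.

Suppose first that $Z_\tau=o$. Since $Z_0$ is fixed, either $\tau=0$ surely, which is trivial, or $\tau\ge1$ surely. Let $j_n$ attain the maximum in $\operatorname{acc}_{T^*}(T^*_{Z_n},p_n)$, and let $\gamma$ be the resulting flow (4). By (5) and Proposition 6,
$$\mathbb E[\sigma_\tau]=\mathbb E[\tau]\big(1+\Phi(T^*,\gamma)\big)\le\kappa\,\mathbb E[\tau].$$

For general $\tau$, modify $P$ so that from time $\tau$ onwards it uses a matrix attaining $\underline h_{\{o\}}$. Such a matrix exists by Theorem 1, and $\underline h_{\{o\}}$ is finite because $T^*$ is irreducible. The modification does not affect $\sigma_0,\dots,\sigma_\tau$. Let $\tau'$ be the first time from $\tau$ onwards at which the modified process is in $o$. Then $\mathbb E[\tau']=\mathbb E[\tau+\underline h_{\{o\}}(Z_\tau)]$ and $\sigma_\tau\le\sigma_{\tau'}$, so the first case gives the claim. $\blacksquare$

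To turn this into a comparison of inferences, fix a state $o$ and any set $W$ of finite sequences of states. Define the *round-trip time*
$$C_{o,W}:=\inf\{n:\ X_n=o\text{ and some element of }W\text{ is a subsequence of }X_{0:n}\}.$$
Subsequences need not be consecutive. Examples are commute times, the time to visit every state and return, and the time to visit sets $A_1,\dots,A_m$ in a given order and return.

**Corollary 8.** *For every $\mathcal T$, $o$ and $W$, conditionally on $X_0=o$,*
$$\underline{\mathbb E}^{\mathrm V}_{\mathcal T}[C_{o,W}]=\underline{\mathbb E}^{\mathrm I}_{\mathcal T}[C_{o,W}]\le\underline{\mathbb E}^{\mathrm H}_{\mathcal T}[C_{o,W}]\le\kappa\,\underline{\mathbb E}^{\mathrm I}_{\mathcal T}[C_{o,W}].$$
*If $\mathcal T$ contains an irreducible matrix, then the single matrix $T^*$ achieves the last bound for all $o$ and $W$.*

**Proof.** Write $C=C_{o,W}$. The equality follows from [12], because $\min\{C,n\}$ increases to $C$. The first inequality holds because $\mathcal P^{\mathrm H}_{\mathcal T}\subseteq\mathcal P^{\mathrm I}_{\mathcal T}$.

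For the second inequality, fix $P\in\mathcal P^{\mathrm I}_{\mathcal T}$ with $\mathbb E_P[C]<\infty$. We may assume $C\ge1$. If $\mathcal T$ contains an irreducible matrix, apply Theorem 7 with $\tau=C(Z)$. The path $Y_{0:\sigma_\tau}$ ends in $o$ and has $Z_{0:\tau}$ as a subsequence. Hence $C(Y)\le\sigma_\tau$, and $\mathbb E[C(Y)]\le\kappa\,\mathbb E_P[C]$.

In general, let $\mathcal Y$ be the set of states that $P$ visits up to time $C$ with positive probability. At each $x\in\mathcal Y$, retain only the rows of $\mathcal T_x$ that are supported in $\mathcal Y$. This increases neither $r$ nor $D$, and it retains the rows that $P$ uses before time $C$.

Averaging these rows with the weights in (4) gives a matrix on $\mathcal Y$. It is irreducible, because every state of $\mathcal Y$ lies on a round trip from $o$ of positive probability. The previous argument therefore applies on $\mathcal Y$, and the rows outside $\mathcal Y$ can be chosen arbitrarily. $\blacksquare$

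If there are few targets and the chain may depend on them, the first part of Proposition 3 gives a bound that is linear in $r$. The proof is in Appendix B.

**Proposition 9.** *Let $W$ consist of one sequence $y_1\cdots y_\ell$, where $y_0:=o$, $y_\ell=o$ and $y_i\ne y_{i-1}$ for all $i$. If this sequence contains $m$ distinct states, then the factor $\kappa$ in the displayed inequality of Corollary 8 can be replaced by $1+2mr$. For commute times, it can be replaced by $1+4r$.*

**Example 10.** Let $\mathcal X=\{0,\dots,n\}$. The endpoints move to their only neighbour. At every other state, all distributions on the two neighbours are admissible. Then $r=D=n-1$, and the lower expected commute time between $0$ and $n$ under type $\mathrm I$ is $2n$.

A homogeneous chain with finite commute time is irreducible and reversible. Its edge weights $c_i:=\pi(i-1)T(i-1,i)$ sum to $1/2$, so its expected commute time is $\sum_i1/c_i\ge2n^2$. The ratio between the two types is therefore at least $n=1+r=1+D$.

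Thus the bound $1+D$ is attained for every $D$, and the worst-case ratio for commute times is of order exactly $r$.

### 3.3. Lower and Upper Hitting Times and Probabilities

Theorem 1 says that the interval $[\underline h_A,\overline h_A]$ does not depend on the type of imprecise Markov chain. Our second main result bounds how wide it can be.

**Theorem 11.** *Suppose that there are $T^0\in\mathcal T$ and $0<\varepsilon<1$ such that $|T-T^0|\le\varepsilon T^0$ for all $T\in\mathcal T$. Then, for every $A$ and for all three types,*
$$(1-\varepsilon)^{2r}\,h_A^{T^0}\le\underline h_A\le\overline h_A\le(1-\varepsilon)^{-2r}\,h_A^{T^0},$$
$$(1-\varepsilon)^{2r}\,p_A^{T^0}\le\underline p_A\le\overline p_A\le(1-\varepsilon)^{-2r}\,p_A^{T^0}.$$
*If $T^0$ is irreducible, then the stationary distribution of every $T\in\mathcal T$ is within the same factors of that of $T^0$.*

**Proof.** By Theorem 1, it suffices to consider a homogeneous chain. Write its matrix as $T^0+\Delta$, and let $T^t:=T^0+t\Delta$ for $0\le t\le1$. All these matrices have the same support. The rows of $\Delta$ lie in $V$, and
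$$|\Delta|\le\frac{\varepsilon}{1-\varepsilon t}\,T^t.\tag{6}$$

For hitting probabilities, let $R$ be the set of states outside $A$ where $p_A^{T^t}$ is positive, and let $u_t:=p_A^{T^t}$. For hitting times, let $R$ be the set of states outside $A$ where $h_A^{T^t}$ is finite, and let $u_t$ equal $h_A^{T^t}$ on $R$ and zero elsewhere.

In both cases, $R$ and the values outside $R$ do not depend on $t$, so only starting states $o\in R$ need attention. The chain leaves $R$ almost surely. On $R$ we have $u_t=c+T^tu_t$, with $c=0$ for probabilities and $c=1$ for times.

Fix $t$ and $o\in R$. Let $g(x)$ be the expected number of visits to $x$ before leaving $R$, starting from $o$ under $T^t$. Differentiating the linear system gives
$$\frac{d}{dt}u_t(o)=\sum_{x\in R}g(x)\,\Delta_xu_t .$$

We claim that $\Gamma_g(u_t)\le u_t(o)$. For $a<0$ we have $J_a=0$. For $a\ge0$, put $v:=\min\{u_t,a\}\ge0$. Since $T^tu_t\le u_t$ on $R$, Equation (2) gives
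$$\sum_xg(x)J_a(x)\le\sum_{x\in R}g(x)\big(v(x)-T^t_xv\big)\le v(o)\le u_t(o).$$
Here the middle sum equals $v(o)$ minus the expected value of $v$ on leaving $R$.

By (6), Proposition 3 applies to the vectors $\nu_x:=\varepsilon^{-1}(1-\varepsilon t)g(x)\Delta_x$. It yields
$$\Big|\frac d{dt}\log u_t(o)\Big|\le\frac{2r\varepsilon}{1-\varepsilon t}.$$
Integrating over $[0,1]$ proves both displayed statements.

Finally, let $\pi_t$ be stationary for $T^t$. Differentiate $\pi_t(I-T^t)=0$, apply the result to $h_j^{T^t}$, and use (1). This gives
$$\frac d{dt}\log\pi_t(j)=-\sum_x\pi_t(x)\,\Delta_xh_j^{T^t}.$$
Proposition 3 and Lemma 4 bound the right-hand side in the same way. $\blacksquare$

**Example 12.** Let $\mathcal X=\{0,\dots,r+1\}$ with absorbing endpoints, let $A=\{r+1\}$, and fix $0<\eta\le1/3$. Each interior state moves up with probability $\eta^2(1+\theta)$, moves down with probability $\eta(1-\theta)$, and otherwise stays. The parameter $\theta\in[-\varepsilon,\varepsilon]$ may depend on the state. This set has rank $r$ and satisfies the hypothesis of Theorem 11, with $T^0$ given by $\theta=0$.

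For constant $\theta$, the hitting probability from state $1$ is
$$\Big(\sum_{i=0}^r\lambda^i\Big)^{-1},\qquad\text{where }\lambda=\frac{1-\theta}{\eta(1+\theta)}.$$
As $\eta\to0$, the ratio of its values at $\theta=\varepsilon$ and $\theta=0$ tends to $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^r=1+2r\varepsilon+O(\varepsilon^2)$. The exponent $2r$ therefore cannot be lowered for any $r$.

## 4. Summary and Discussion

We have shown that the entire history-dependent model can be found inside one of its homogeneous members, at a cost in time that is bounded in terms of the rank of the imprecision alone. As a consequence, the three types of imprecise Markov chain agree on all lower expected round-trip times up to a factor that is independent of the size of the system. The same rank bounds the gap between lower and upper hitting inferences.

In the language of Markov decision processes, Theorem 7 says that in a communicating model with a low-rank kernel, one stationary randomised policy reproduces the state process of every policy with bounded slowdown.

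Two limitations are unavoidable, already for $r=1$. Let a state $o$ choose between two states $a$ and $b$, each of which returns to $o$ with probability $1/M$ per step and otherwise stays.

- **The return leg is needed.** If the choice at $o$ is unrestricted, both lower expected hitting times from $o$ equal $1$. Yet under every homogeneous chain, one of the two expected hitting times is at least $M/2$.
- **There is no universal chain for upper expectations.** Take $M=1$, and let $a$ be chosen with a probability in $[\eta,1-\eta]$. Both upper expected commute times from $o$ equal $2/\eta$. Yet under every homogeneous chain, one of the two is at most $4$.

Two questions remain open. First, we have not determined the optimal dependence on $r$ in Theorem 7. It lies between $1+r$ and $1+10r^{3/2}$, and a linear bound in Proposition 5 would settle its order. Second, $T^*$ comes from a fixed-point argument, and we do not know whether a matrix with comparable guarantees can be computed efficiently.

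## Appendix A. Proofs of Statements in Section 3.1

The first part of Proposition 3 uses a dimension count of the kind that gives lower bounds on Kolmogorov widths [18]. The second part uses Lewis's change of density, in the following form.

**Lemma 13 ([19]; see also [20]).** *Let $K$ be finite, and let $E\subseteq\mathbb R^K$ be a subspace on which no coordinate vanishes identically. There are $w_k>0$ with $\sum_kw_k=\dim E$ such that, with $Q(v):=\sum_kv_k^2/w_k$,*
$$|v_k|\le w_k\sqrt{Q(v)}\quad\text{for all }v\in E\text{ and }k\in K.$$

It follows that $Q(v)\le\sqrt{Q(v)}\sum_k|v_k|$. Writing $\|\cdot\|$ for the $\ell_1$-norm, we therefore also have
$$|v_k|\le w_k\|v\|\quad\text{for all }v\in E.\tag{7}$$

**Proof of Proposition 3.** Discard the indices with $\nu_k=0$, and let $K$ be the remaining index set. We may assume that $K$ is non-empty, so that $r\ge1$. The space
$$E:=\{(\nu_k\varphi)_{k\in K}:\ \varphi\in\mathbb R^{\mathcal X}\}$$
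has dimension at most $r$. Let $w_k$ be its weights from Lemma 13. They do not depend on $u$.

By positive homogeneity, it suffices to assume $\Gamma_g(u)\le1$ and to prove both bounds with $1$ in place of $\Gamma_g(u)$. Put $b_k:=\nu_ku$ and $B:=\|b\|$. We may assume $B>0$.

*Step 1: truncations of $b$ are close to $E$.* To break ties, we regard vectors in $\mathbb R^K$ as functions on $\tilde K:=K\times[0,1)$ that ignore the second coordinate. We give $\tilde K$ the product of counting measure and Lebesgue measure, so the $L_1$-norm on $\tilde K$ extends $\|\cdot\|$.

For $a\in\mathbb R$ and $\theta\in[0,1]$, let
$$I(a,\theta):=\{(k,s):\ T_{x_k}u>a,\ \text{ or }\ T_{x_k}u=a\text{ and }s<\theta\}.$$
Define $c(a)\in E$ by $c(a)_k:=\nu_k(u-a)^+$. We claim that
$$\|c(a)-b\,\mathbb I_{I(a,\theta)}\|\le1.\tag{8}$$

Fix $s$ and a state $x$. The pairs $(k,s)$ with $x_k=x$ are either all outside $I(a,\theta)$ or all inside it.

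- If they are outside, then $T_xu\le a$, and the function in (8) has the value $\nu_k(u-a)^+$ at $(k,s)$. By (3), the absolute values of these terms sum to at most $g(x)T_x(u-a)^+=g(x)J_a(x)$.
- If they are inside, then $T_xu\ge a$. The entries of $\nu_k$ sum to zero, so the value is $\nu_k\big((u-a)^+-(u-a)\big)=\nu_k(a-u)^+$. The absolute values sum to at most $g(x)T_x(a-u)^+=g(x)J_a(x)$.

Summing over $x$ and integrating over $s$ proves (8).

The sets $I(a,\theta)$ are totally ordered by inclusion, and $\|b\,\mathbb I_{I(a,\theta)}\|$ takes every value in $[0,B]$. Hence, for any positive $\beta_1,\dots,\beta_L$ with sum $B$, there are sets $\emptyset=I_0\subset I_1\subset\dots\subset I_L=\tilde K$ and vectors $c^0,\dots,c^L\in E$ such that
$$\|b\,\mathbb I_{I_i\setminus I_{i-1}}\|=\beta_i\qquad\text{and}\qquad\|e^i\|\le1,\quad\text{where }e^i:=c^i-b\,\mathbb I_{I_i}.$$
We take $c^0=0$ and $c^L=b$, so that $e^0=e^L=0$. The increments
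$$v^i:=c^i-c^{i-1}=b\,\mathbb I_{I_i\setminus I_{i-1}}+e^i-e^{i-1}\tag{9}$$
belong to $E$.

*Step 2: the first statement.* Take $L=r+1$ and $(\beta_1,\dots,\beta_{r+1})=\frac B{2r}(1,2,\dots,2,1)$. Since $\dim E\le r$, there is a non-zero vector $\alpha$ with $\sum_i\alpha_iv^i=0$. By (9) and summation by parts,
$$\sum_{i=1}^{r+1}\alpha_i\,b\,\mathbb I_{I_i\setminus I_{i-1}}=\sum_{i=1}^r(\alpha_{i+1}-\alpha_i)\,e^i .$$
The terms on the left have disjoint supports. Taking norms gives
$$\sum_{i=1}^{r+1}|\alpha_i|\beta_i\le\sum_{i=1}^r\big(|\alpha_i|+|\alpha_{i+1}|\big)=\frac{2r}B\sum_{i=1}^{r+1}|\alpha_i|\beta_i .$$
Hence $B\le2r$.

*Step 3: the second statement.* Now take $L=r$ and $\beta_i=B/r\le2$. By (9) we have $\|v^i\|\le4$, and so $|v^i_k|\le4w_k$ by (7).

Fix a point $(k,s)\in\tilde K$ and evaluate all functions there. Let $n$ be the index with $(k,s)\in I_n\setminus I_{n-1}$. By (9), we have $b_k=e^{n-1}-e^n+v^n$, and $e^i-e^{i-1}=v^i$ for $i\ne n$. Telescoping the squares $(e^i)^2$ from both ends gives
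$$(e^{n-1})^2+(e^n)^2\le\sum_{i\ne n}|v^i|\big(|e^i|+|e^{i-1}|\big).$$
Therefore
$$\begin{aligned}
b_k^2&=(e^{n-1}-e^n)^2+v^n(e^{n-1}-e^n)+v^nb_k\\
&\le2\sum_{i=1}^r|v^i|\big(|e^i|+|e^{i-1}|\big)+|v^n|\,|b_k|\\
&\le4w_k\Big(4\sum_{i=1}^{r-1}|e^i|+|b_k|\Big).
\end{aligned}$$
Divide by $w_k$ and integrate over $\tilde K$. This gives $Q(b)\le4\big(4(r-1)+B\big)\le24r$. Since $b\in E$, Lemma 13 yields $|b_k|\le w_k\sqrt{24r}\le5\sqrt r\,w_k$. $\blacksquare$

**Proof of the bound $D$ in Proposition 5.** Fix $x$, write $h_j$ for $h_j^T$, and consider only the indices $k$ with $x_k=x$. Each $p_k$ is supported within the support of $T_x$. Let $y_k$ maximise $p_k(y)/T(x,y)$ on that support, and let $M_k\ge1$ be the maximum.

For $j\ne x$, define $\psi:=h_x+h_j(x)-h_j$. This function is non-negative by the triangle inequality for hitting times, and $T_x\psi=1/\pi(x)$ by (1). Hence
$$(T_x-p_k)h_j=(T_x-p_k)h_x+(p_k-T_x)\psi\le(T_x-p_k)h_x+\frac{M_k-1}{\pi(x)}.$$
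The resulting bound also holds for $j=x$. Maximise over $j$, multiply by $m_k$ and sum over $k$. Since $\sum_km_k(T_x-p_k)=0$, we obtain
$$\sum_km_k\operatorname{acc}_T(T_x,p_k)\le\sum_k\frac{m_kM_k}{\pi(x)}-1.$$

The sum on the right is the trace of the matrix
$$S(k,l):=\frac{m_l\,p_l(y_k)}{\pi(x)T(x,y_k)}.$$
This matrix is stochastic, so its eigenvalues have modulus at most one and its trace is at most its rank. Its rank is at most $\dim\mathcal T_x+1$, which is the dimension of the linear span of $\mathcal T_x$. The state $x$ therefore contributes at most $\dim\mathcal T_x$. Summing over $x$ gives $D$. $\blacksquare$

## Appendix B. Proofs of Statements in Section 3.2

We use the following case of Fan's minimax inequality [21]. Let $\mathcal G$ be a non-empty compact convex subset of a Euclidean space. Let $F:\mathcal G\times\mathcal G\to\mathbb R$ be continuous in its first argument and concave in its second. Then there is some $\gamma\in\mathcal G$ with
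$$\sup_{\gamma'\in\mathcal G}F(\gamma,\gamma')\le\sup_{\gamma'\in\mathcal G}F(\gamma',\gamma').$$

**Proof of Proposition 6.** Fix an irreducible $T^0\in\mathcal T$ with stationary distribution $\pi^0$. Giving each vector $\pi^0(x)T^0_x$ an arbitrary label produces a flow, so $\mathcal G$ is non-empty.

For $0<\delta\le1/2$ and $\gamma\in\mathcal G$, let $T^{\gamma,\delta}$ be the transition matrix whose $x$-th row is proportional to
$$(1-\delta)\sum_j\gamma_{x,j}+\delta\,\pi^0(x)T^0_x.\tag{10}$$
This matrix belongs to $\mathcal T$, because $\mathcal T$ is convex and has separately specified rows. It is irreducible, and both it and its hitting times depend continuously on $\gamma$. Since inflow equals outflow, the total masses of the vectors (10) form its stationary distribution.

Apply Proposition 5 to the non-zero summands in (10). Access times are non-negative, so the terms coming from $T^0$ may be dropped. This gives
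$$\Phi(T^{\gamma,\delta},\gamma)\le\frac{\kappa-1}{1-\delta}\quad\text{for all }\gamma\in\mathcal G.$$
By Fan's inequality for $F(\gamma,\gamma'):=\Phi(T^{\gamma,\delta},\gamma')$, there is an irreducible $T^\delta\in\mathcal T$ with
$$\Phi(T^\delta,\gamma')\le\frac{\kappa-1}{1-\delta}\quad\text{for all }\gamma'\in\mathcal G.\tag{11}$$

It remains to let $\delta$ tend to zero without losing irreducibility. In (11), take the flow that labels $\pi^0(x)T^0_x$ with a state attaining the maximum in $\operatorname{acc}_{T^\delta}(T^\delta_x,T^0_x)$. This shows that each of these access times is at most
$$M:=\frac{2(\kappa-1)}{\min_x\pi^0(x)}.$$
Hence $u:=h_j^{T^\delta}$ satisfies $u(j)=0$ and
$$u(x)=1+T^\delta_xu\le1+M+T^0_xu\quad\text{for }x\ne j.$$
Iterating this inequality gives $u\le(1+M)h_j^{T^0}$, uniformly in $\delta$.

Choose a sequence $\delta\to0$ along which $T^\delta$ converges to some $T^*\in\mathcal T$ and each $h_j^{T^\delta}$ converges to a finite vector $u_j$. Then $u_j\ge0$, $u_j(j)=0$, and $u_j(x)=1+T^*_xu_j$ for $x\ne j$.

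Expected hitting times are the minimal non-negative solution of this system [13, Theorem 1.3.5]. All expected hitting times of $T^*$ are therefore finite, so $T^*$ is irreducible. The system then has a unique finite solution, whence $u_j=h_j^{T^*}$. Passing to the limit in (11) completes the proof. $\blacksquare$

**Proof of Proposition 9.** Write $C=C_{o,W}$, and fix $P\in\mathcal P^{\mathrm I}_{\mathcal T}$ with $\mathbb E_P[C]<\infty$. For $n<C$, let $j_n$ be the first entry of $y_1\cdots y_\ell$ that has not yet been reached in order. Note that $j_n\ne X_n$. Let $\gamma$ be the flow (4) with $\tau=C$.

As in the proof of Corollary 8, restrict attention to the set $\mathcal Y$ of visited states. Let $T$ be the irreducible matrix on $\mathcal Y$ whose rows are proportional to $\sum_j\gamma_{x,j}$. Its stationary distribution $\pi$ satisfies $\pi(x)T_x=\sum_j\gamma_{x,j}$.

Let $U_n$ be the expected time that the chain $T$ would need to finish the route, given $X_{0:n}$. Thus $U_n$ equals $h^T_{j_n}(X_n)$ plus the expected hitting times of the later legs. We have $U_0=\mathbb E_T[C]$ and $U_C=0$. For $n<C$, Equation (1) gives
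$$U_n-\mathbb E_P[U_{n+1}\mid X_{0:n}]=h^T_{j_n}(X_n)-p_nh^T_{j_n}=1+(T_{X_n}-p_n)h^T_{j_n}.$$
The process $U$ is bounded and $C$ has finite mean. Summing over $n<C$ and using (5), we find
$$\mathbb E_T[C]=\mathbb E_P[C]\,\big(1+\Phi(T,\gamma)\big).$$

Fix a label $j$, and put $\nu_x:=\|\gamma_{x,j}\|T_x-\gamma_{x,j}\in V$. Both terms of this difference lie between $0$ and $\pi(x)T_x$, so (3) holds with $g=\pi$. By the first part of Proposition 3 and Lemma 4, the label $j$ contributes at most $2r$ to $\Phi(T,\gamma)$. At most $m$ labels occur, so $\mathbb E_T[C]\le(1+2mr)\,\mathbb E_P[C]$. Taking the infimum over $P$ proves the claim. $\blacksquare$
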